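# A Short Proof of Asymptotic Normality for the Adjusted-Winsorized Correlation Estimate at Elliptical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Khan (2006) stated that a smoothed version of his adjusted-Winsorized correlation estimate, computed with S-scales, is asymptotically normal at elliptical distributions. We give a short, self-contained proof under his regularity conditions on the score functions, with no moment or density assumption. It needs one Taylor expansion instead of ten, and two correction constants instead of twenty.

We take the location estimates to be $\sqrt n$-consistent and the population S-problem to have a unique solution. The original statement asks only for consistent location estimates, but its proof uses the rate, and we show that the statement is false with consistency alone. When the marginals are also continuous, we prove that the smoothing is unnecessary, a case that Khan left open.

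## 1 Introduction

### 1.1 Motivation

Adjusted Winsorization shrinks standardized bivariate data with one score function in the first and third quadrants, and with another in the remaining two. It was introduced for robust variable selection (Khan 2006; Khan, Van Aelst and Zamar 2007), and has since been used for graphical models (Lafit, Nogales, Ruiz and Zamar 2022).

The main limit theorem of Khan (2006), his Theorem 5.3, gives the asymptotic normality of a smoothed version of the resulting correlation estimate. Its proof multiplies out the scores and expands the terms one at a time. We avoid this calculation by three observations:

1. All the functions involved satisfy derivative bounds that are preserved by sums and products, so one expansion covers them all.
2. An elliptical distribution has a finite first moment on every strip, however heavy its tails. This controls the remainder.
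3. The minimizing property of the S-scale traps it between two bounds that agree to first order. No rate for the S-location is needed.

### 1.2 Definitions and regularity conditions

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, which has locations $\mu_X,\mu_Y$ and scales $\sigma_X,\sigma_Y$. Put
$$Z=(U,V)=\Big(\frac{X-\mu_X}{\sigma_X},\frac{Y-\mu_Y}{\sigma_Y}\Big).$$
For $h=(m_1,m_2,l_1,l_2)\in\mathbb R^4$, let
$$Z_h=\big(e^{-l_1}(U-m_1),\ e^{-l_2}(V-m_2)\big).$$
Standardizing with estimates gives $Z_{\hat h}$, where $\hat m_1=(\hat\mu_X-\mu_X)/\sigma_X$, $\hat l_1=\log(\hat\sigma_X/\sigma_X)$, and $\hat m_2,\hat l_2$ are defined likewise from $Y$. We write $P_n$ for the sample average, and $C$ for constants that may change from line to line.

**Definition 1. (Adjusted-Winsorized correlation)** *Given score functions $\psi_1,\psi_2$ and a weight $\gamma:\mathbb R\to[0,1]$, set*
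$$A(u,v)=\psi_1(u)\gamma(uv)+\psi_2(u)\{1-\gamma(uv)\},\qquad B(u,v)=A(v,u).$$
*Let $r$ be the correlation of $A(Z)$ and $B(Z)$, whose variances $\alpha$ and $\beta$ are assumed positive. Let $\hat r$ be the sample correlation of $A(Z_{\hat h})$ and $B(Z_{\hat h})$.*

- *In the unsmoothed case, $\gamma(t)=I(t\ge0)$, and we write $\hat r_w$, $r_w$.*
- *In the smoothed case, $\gamma$ is differentiable with $\gamma'(t)$ and $t\gamma'(t)$ bounded, and we write $\hat r_S$, $r_S$.*

The smoothed case includes every continuously differentiable distribution function with support $(-\epsilon,\epsilon)$, the kind of weight that Khan suggests.

**Definition 2. (S-scale; Rousseeuw and Yohai 1984)** *Let $s_n(t)$ solve $P_n\chi((X-t)/s)=b$ for $s$. The S-scale is $\hat\sigma_X=\min_t s_n(t)$, and similarly for $Y$.*

We use the following conditions.

**A.** Each $\psi_j$ is odd, non-decreasing and continuously differentiable, with $\psi_j$, $\psi_j'$ and $u\psi_j'(u)$ bounded.

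**B.** $\chi$ is even, continuously differentiable and non-decreasing on $[0,\infty)$, with $\chi(0)=0$, $\chi(\infty)=1$, and $\chi'$ and $u\chi'(u)$ bounded.

**C.** $b=E\chi(U)<E\chi(U-t)$ for all $t\ne0$, and $D_X=E[U\chi'(U)]>0$. The same holds for $V$, with $D_Y=E[V\chi'(V)]$.

Conditions A and B are Khan's A1–A4 and B1–B4. Condition C makes precise his hypothesis that $\hat\sigma_X$ is an S-estimate *of* $\sigma_X$. It says that $(\mu_X,\sigma_X)$ is the unique solution of the population problem, and that $D_X$, by which his variance formula divides, is not zero.

### 1.3 Organization

Section 2 reviews earlier work. Section 3 proves a plug-in law of large numbers and deduces consistency. Section 4 proves the main theorem. Section 5, which is not needed for that proof, removes the smoothing, and Section 6 concludes. The Appendix compares the variance formulas and gives the counterexamples.

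## 2 Review: earlier proofs and related methods

The only proof of the main theorem that we know is the sketch in Khan (2006, Section 5.6). It treats ten terms separately and applies the delta method to a trivariate limit. It quotes the expansion of the S-scale from Alqallaf (2003), who studied coordinatewise Winsorization. Raymaekers and Rousseeuw (2021) also study correlations of coordinatewise transformed data.

Linearizing in an estimated parameter is a classical method (Randles 1982; Newey and McFadden 1994, Section 6), and we follow it. Removing the location term by symmetry is also classical. It is used by Khan, and by Dürre and Vogel (2016) for the spatial sign correlation. For the asymptotics of S-estimates, see Davies (1990) and Salibián-Barrera and Zamar (2004).

Two general approaches could be tried here, but both require more than we use. Linearizing all the estimating equations jointly would call for a second derivative, and a nondegenerate curvature, of the S-objective. Empirical process methods (van der Vaart and Wellner 2007) would call for an entropy bound and a Donsker theorem. The only limit theorems we use are the law of large numbers, the Glivenko–Cantelli theorem on the line and the univariate central limit theorem.

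## 3 Consistency of the adjusted-Winsorized estimate

Let
$$F=(A,B,A^2,B^2,AB),\qquad \Gamma(x)=\frac{x_5-x_1x_2}{\sqrt{(x_3-x_1^2)(x_4-x_2^2)}}.$$
Then $\hat r=\Gamma(P_nF(Z_{\hat h}))$ and $r=\Gamma(EF)$, where $EF=EF(Z)$.

**Theorem 1. (Consistency)** *Let $\psi_1,\psi_2$ be bounded and continuous, and let $P(UV=0)=0$. If $\hat h\xrightarrow{P}0$, then $\hat r_w\xrightarrow{P}r_w$.*

This is Khan's Theorem 5.1. The condition on the axes enters his proof as a hypothesis of his Lemma 5.1, and it cannot simply be omitted (Section 7.2).

We use the following known lemma (Newey and McFadden 1994, Lemma 4.3), and include its proof.

**Lemma 1. (Plug-in law of large numbers)** *Let $q(z,h)$ be a Borel function. Suppose that $q(Z,\cdot)$ is almost surely continuous at $0$, and that $E\sup_{|h|\le1}|q(Z,h)|<\infty$. If $h_n\xrightarrow{P}0$, then $P_nq(Z,h_n)\xrightarrow{P}Eq(Z,0)$.*

**Proof.** Let $\omega_\delta=\sup_{|h|\le\delta}|q(Z,h)-q(Z,0)|$, which is measurable for the completed law of $Z$. By dominated convergence, $E\omega_\delta\to0$ as $\delta\to0$. By Markov's inequality,
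$$P\big(|P_nq(Z,h_n)-P_nq(Z,0)|>\epsilon\big)\le P(|h_n|>\delta)+E\omega_\delta/\epsilon .$$
Let $n\to\infty$ and then $\delta\to0$, and apply the law of large numbers to $P_nq(Z,0)$. ■

**Proof of Theorem 1.** The function $F$ is bounded, and continuous off the axes. Lemma 1 gives $P_nF(Z_{\hat h})\xrightarrow{P}EF$, and $\Gamma$ is continuous at $EF$. ■

## 4 Asymptotic normality of the smoothed estimate

Define
$$g=\frac{AB}{\sqrt{\alpha\beta}}-\frac r2\Big(\frac{A^2}{\alpha}+\frac{B^2}{\beta}\Big),\qquad \kappa_X=E[Ug_u(Z)],\qquad \kappa_Y=E[Vg_v(Z)],$$
where the subscripts $u,v$ denote partial derivatives. The function $g$ is the influence function of Pearson's correlation (Devlin, Gnanadesikan and Kettenring 1975), evaluated at the scores. Let
$$\varphi(u,v)=g(u,v)-\frac{\kappa_X}{D_X}\{\chi(u)-b\}-\frac{\kappa_Y}{D_Y}\{\chi(v)-b\}.$$

**Theorem 2. (Asymptotic normality)** *Let $(X,Y)$ be elliptically symmetric about $(\mu_X,\mu_Y)$, and assume A, B and C. Let $\hat\sigma_X,\hat\sigma_Y$ be the S-scales, and let $\hat m=(\hat m_1,\hat m_2)\xrightarrow{P}0$. Then*
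$$\hat r_S-r_S=P_n\varphi(Z)+o_P\big(n^{-1/2}+|\hat m|\big).\tag{1}$$
*In particular, if the location estimates are $\sqrt n$-consistent, then*
$$\sqrt n\,(\hat r_S-r_S)\xrightarrow{d}\mathcal N\big(0,E\varphi^2(Z)\big).$$

Section 7.1 identifies this variance with Khan's. The proof rests on two lemmas, one for sample averages and one for the scales.

Call a bounded differentiable function $f:\mathbb R^2\to\mathbb R$ *regular* if
$$|uf_u|+|vf_v|\le C,\qquad |f_u|\le C(1+|v|),\qquad |f_v|\le C(1+|u|).\tag{2}$$
The functions $\psi_j(u)$, $\psi_j(v)$ and $\gamma(uv)$ are regular. Linear combinations and products of regular functions are regular, by the product rule. Hence $g$ and the components of $F$ are regular.

**Lemma 2. (Expansion of sample averages)** *Let $Z$ be elliptically symmetric about $0$, with neither coordinate identically zero. Let $f$ be regular, and put $\dot f=-(f_u,f_v,uf_u,vf_v)$. Then $\dot f(Z)$ is integrable and, whenever $\hat h\xrightarrow{P}0$,*
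$$P_nf(Z_{\hat h})=P_nf(Z)+\hat h\cdot E\dot f(Z)+o_P(|\hat h|).\tag{3}$$

**Proof.** Since $Z$ is a linear image of a rotation-invariant vector, we can write
$$U=\tau_1R\cos(\Theta-\theta_0),\qquad V=\tau_2R\cos\Theta,\tag{4}$$
where $\tau_1,\tau_2>0$, and $\Theta$ is a uniform angle independent of $R\ge0$. We have $|Z|\le CR$ and $P(|\cos\Theta|\le x)\le x$. Conditioning on $R$ therefore gives
$$E\big[\,|Z|\,I(\min(|U|,|V|)\le\delta)\big]\le C\delta\qquad\text{for all }\delta>0.\tag{5}$$
(If $Z$ is concentrated on a line, (5) is immediate.)

We now bound the gradient of $h\mapsto f(Z_h)$ on $|h|\le1$, using (2). The derivative in $l_1$ is $-(uf_u)(Z_h)$, which is bounded. The derivative in $m_1$ is $-e^{-l_1}f_u(Z_h)$. Its absolute value is at most $C/|U-m_1|\le C$ when $|U|>2$, and at most $C(1+|V|)$ always. The other two derivatives are treated symmetrically. So the gradient is bounded by
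$$L=C\big\{1+|Z|\,I(\min(|U|,|V|)\le2)\big\},$$
and $EL<\infty$ by (5).

The gradient at $h=0$ is $\dot f(Z)$. Set $q(Z,0)=0$ and
$$q(Z,h)=\frac{f(Z_h)-f(Z)-h\cdot\dot f(Z)}{|h|},\qquad h\neq0 .$$
Differentiability means that $q$ is continuous at $h=0$. The mean value theorem gives $|q|\le2L$ for $|h|\le1$. Hence $P_nq(Z,\hat h)\xrightarrow{P}0$ by Lemma 1. Since $P_n\dot f(Z)\xrightarrow{P}E\dot f(Z)$, (3) follows. ■

**Lemma 3. (Expansion of the S-scale)** *Under B and C,*
$$\hat l_1=\xi_n/D_X+o_P(n^{-1/2}),\qquad\text{where }\ \xi_n=P_n\chi(U)-b .$$
*The corresponding statement holds for $\hat l_2$.*

**Proof.** Let $(\hat t,\hat s)$ be the S-location and S-scale of $U_1,\dots,U_n$, so that $\hat l_1=\log\hat s$. The average $P_n\chi((U-t)/s)$ is non-increasing in $s$, so Definition 2 gives
$$P_n\chi\big((U-\hat t)/\hat s\big)=b\le P_n\chi(U/\hat s).\tag{6}$$

*Consistency.* Let $M(t,s)=E\chi((U-t)/s)$, with $M(\pm\infty,s)=1>b$. Since $\chi$ has total variation 2, integration by parts and the Glivenko–Cantelli theorem show that $P_n\chi((U-t)/s)\to M(t,s)$ uniformly in $(t,s)$, almost surely.

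The function $M(0,\cdot)$ is non-increasing, with value $b$ and slope $-D_X<0$ at $1$. The inequality in (6) thus gives $\limsup\hat s\le1$. Let $(t,s)\in[-\infty,\infty]\times[0,1]$ be a limit point of $(\hat t,\hat s)$. The equality in (6) gives $M(t,s')\le b$ for every $s'>s$. Letting $s'\downarrow1$ yields $t=0$, by C. Then $s=1$, because $M(0,s')>b$ for $s'<1$.

*Expansion.* Apply the mean value theorem in $\log s$ to both averages in (6), and apply Lemma 1 to the bounded continuous function $u\chi'(u)$. This gives
$$\{D_X+o_P(1)\}\,\hat l_1=P_n\chi(U-\hat t)-b,\qquad \{D_X+o_P(1)\}\,\hat l_1\le\xi_n .\tag{7}$$
Next, for every $t$,
$$P_n\chi(U-t)-b=\xi_n+\{M(t,1)-b\}-\int_0^t\{P_n\chi'(U-x)-E\chi'(U-x)\}\,dx .$$
The middle term is non-negative by C. For each $x$, the integrand has mean absolute value at most $Cn^{-1/2}$. So the largest absolute value of the integral over $|t|\le\delta$ has mean at most $C\delta n^{-1/2}$. Since $\hat t\to0$ and $\delta$ is arbitrary,
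$$P_n\chi(U-\hat t)-b\ge\xi_n+o_P(n^{-1/2}).$$
As $\xi_n=O_P(n^{-1/2})$, (7) now bounds $\hat l_1$ from both sides by $\xi_n/D_X+o_P(n^{-1/2})$. ■

**Proof of Theorem 2.** The vectors $Z$ and $-Z$ have the same law, and $A$ and $B$ are odd under $z\mapsto-z$. So $EA=EB=0$, from which $\nabla\Gamma(EF)\cdot F=g$ and $Eg=0$. Taylor's formula then reads
$$\Gamma(x)-r=\nabla\Gamma(EF)\cdot x+O(|x-EF|^2)\qquad\text{as }x\to EF.\tag{8}$$

Put $\epsilon_n=n^{-1/2}+|\hat m|$. Lemma 3 gives $\hat h=O_P(\epsilon_n)$, and Lemma 2 gives $P_nF(Z_{\hat h})-EF=O_P(\epsilon_n)$. By (8),
$$\hat r_S-r_S=P_ng(Z_{\hat h})+o_P(\epsilon_n).$$
Since $g$ is even, $g_u$ and $g_v$ are odd and have mean zero. Thus (3), with $f=g$, becomes
$$P_ng(Z_{\hat h})=P_ng(Z)-\kappa_X\hat l_1-\kappa_Y\hat l_2+o_P(\epsilon_n).$$
Substituting Lemma 3 proves (1). Finally, $\varphi(Z)$ is bounded with mean zero, so the central limit theorem applies. ■

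## 5 Properties of the unsmoothed estimate

Khan (2006, Sections 5.8.3–5.8.4) proposed replacing the estimated quadrants by the true ones. He could neglect the resulting error in the numerator of $\hat r_w$, but in the denominator he could only bound it by $O_P(n^{-1/2})$. We make the same replacement, and show that the errors on the two halves of each axis cancel.

In this section $\gamma(t)=I(t\ge0)$. The quantities $g,\kappa_X,\kappa_Y$ and $\varphi$ are defined as before, with derivatives taken off the axes.

### 5.1 Asymptotic normality

**Theorem 3. (Asymptotic normality without smoothing)** *Let $(X,Y)$ be elliptically symmetric about $(\mu_X,\mu_Y)$ with continuous marginal distribution functions, and assume A, B and C. With S-scales and $\sqrt n$-consistent location estimates,*
$$\sqrt n\,(\hat r_w-r_w)\xrightarrow{d}\mathcal N\big(0,E\varphi^2(Z)\big).$$

**Proof.** Let $f$ be $g$ or a component of $F$. Write $f=f_0+d\,I(uv\ge0)$, where $f_0$ and $d$ are polynomials in $\psi_j(u),\psi_j(v)$ without constant term. By A, the function $d$ is bounded and Lipschitz, $d(0)=0$, and $|d(Z_h)-d(Z)|\le C|h|$ for $|h|\le1$. We have
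$$f(Z_h)=\{f_0(Z_h)+d(Z_h)I(UV\ge0)\}+e_h,\tag{9}$$
where
$$e_h=d(Z_h)\big[I((U-m_1)(V-m_2)\ge0)-I(UV\ge0)\big].$$

The term in braces has a bounded gradient in $h$ on $|h|\le 1$. By the last paragraph of the proof of Lemma 2, its average has the expansion (3). Also, $\hat h=O_P(n^{-1/2})$. The proof of Theorem 2 therefore applies once we show that, for $\delta=Kn^{-1/2}$ and any fixed $K>0$,
$$\sup_{|h|\le\delta}|P_ne_h|=\begin{cases}O_P(\delta)&\text{for the components of }F,\\ o_P(\delta)&\text{for }f=g.\end{cases}\tag{10}$$
The first bound follows from (5) and Markov's inequality, since
$$|e_h|\le C(|Z|+\delta)\,I(\min(|U|,|V|)\le\delta).\tag{11}$$

Now let $f=g$, so that $d$ is even. If $U\notin\{0,m_1\}$ and $V\notin\{0,m_2\}$, then
$$\begin{aligned}2e_h={}&d(Z_h)\operatorname{sgn}(U-m_1)\,[\operatorname{sgn}(V-m_2)-\operatorname{sgn}V]\\&+d(Z_h)\operatorname{sgn}V\,[\operatorname{sgn}(U-m_1)-\operatorname{sgn}U].\end{aligned}\tag{12}$$
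The marginals are continuous, so almost surely each $h$ has at most two exceptional observations. They contribute $O(1/n)$.

The function $k(w)=d(w,0)\operatorname{sgn}w$ is bounded, Lipschitz and odd. By (4), for a suitable constant $c$ the variable $W=U-cV$ is a multiple of $R\sin\Theta$. (If $Z$ is concentrated on a line, take $W=0$.) Hence $(W,V)$ and $(-W,V)$ have the same law, and
$$E[k(W)\mid V]=0.\tag{13}$$

The first term of (12) vanishes unless $|V|\le\delta$. In that case, uniformly in $|h|\le\delta$,
$$d(Z_h)\operatorname{sgn}(U-m_1)=k(U-m_1)+O(\delta)=k(W)+O(\delta).$$
The errors $O(\delta)$ contribute $O(\delta)P_nI(|V|\le\delta)=o_P(\delta)$ to the average.

Up to $O(1/n)$, what remains is $\pm2/n$ times the sum of $k(W_i)$ over the observations with $V_i$ between $0$ and $m_2$. Condition on $V_1,\dots,V_n$, and order the observations on each side of $0$ by $|V_i|$. By (13), these sums are partial sums of independent, centered, bounded variables. By Kolmogorov's maximal inequality, the probability that any of them exceeds $\epsilon\sqrt n$ in absolute value is at most $C\epsilon^{-2}P(|V|\le\delta)$, which tends to zero.

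The second term of (12) is handled in the same way, with the coordinates exchanged and $k(w)=d(0,w)\operatorname{sgn}w$. This proves (10). ■

### 5.2 Influence function

The same decomposition gives the influence function at elliptical models. Let $H_0$ be the law of $Z$, and let $H_t=(1-t)H_0+t\Delta_z$, where $\Delta_z$ is the point mass at $z$.

**Theorem 4. (Influence function)** *Let $H_0$ be elliptically symmetric about $0$ with continuous marginals, assume A, and let $z$ lie off the axes. Suppose that the location functionals at $H_t$ are $O(t)$. Suppose also that the scale functionals $s_X,s_Y$ equal $1$ at $H_0$ and have influence functions at $z$. Then*
$$IF(r_w,z,H_0)=g(z)-\kappa_X\,IF(s_X,z,H_0)-\kappa_Y\,IF(s_Y,z,H_0).$$

**Proof.** Let $h=O(t)$ collect the locations and log-scales at $H_t$, and take expectations in (9). The expectation of the term in braces can be differentiated under the integral sign. By (5) and (11), $E|e_h|=O(t)$. For $f=g$, the approximation of (12) above, together with (13), gives $Ee_h=o(t)$.

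Under $H_t$, the mean of $F(Z_h)$ is therefore $EF+O(t)$. Since $g$ is continuous at $z$, the mean of $g(Z_h)$ is $tg(z)-\kappa_Xl_1-\kappa_Yl_2+o(t)$. Apply (8), divide by $t$, and let $t\downarrow0$. ■

Khan's Theorem 5.2 is stated for general symmetric models. We claim only the elliptical case, and central symmetry alone is not sufficient (Section 7.2).

## 6 Conclusion

At an elliptical model, the smoothed estimate is to first order the average of one even function. One expansion, justified by the strip bound (5), and a two-sided bound on the S-scale then give Khan's limit theorem under A–C with $\sqrt n$-consistent locations. When the marginals are continuous, a reflection and Kolmogorov's inequality give the same conclusion without smoothing. As in Khan's theorems, the score functions are fixed, so tuning constants chosen from the data are not covered.

## 7 Appendix

### 7.1 Agreement with Khan's variance

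By the product rule, Khan's constants $K_9,K_{17},K_{20}$ equal $\sigma_X^{-1}E[Uf_u]$ for $f=AB,\,A^2,\,B^2$, respectively. Likewise, $K_{10},K_{18},K_{19}$ equal $\sigma_Y^{-1}E[Vf_v]$. His other fourteen constants are summands of these. When $\sigma_X=\sigma_Y=1$, his variables $Q_1,Q_2,Q_3$ are thus
$$f(Z)-\frac{E[Uf_u]}{D_X}\chi(U)-\frac{E[Vf_v]}{D_Y}\chi(V),\qquad f=AB,\ A^2,\ B^2 .$$
His vector $\nabla_g$ lists the coefficients of $AB,A^2,B^2$ in our $g$. So $\nabla_g'Q$ differs from $\varphi(Z)$ by a constant, and his variance $\nabla_g'\Sigma\nabla_g$ equals $E\varphi^2(Z)$.

In other units, the factors $\sigma_X^{-1}$ and $\sigma_Y^{-1}$ in his constants should be deleted. They cancel against factors $\sigma_X$ and $\sigma_Y$ that are missing from his (5.75)–(5.76).

### 7.2 Why the stated conditions are needed

**The location rate in Theorem 2.** Khan's proof discards terms of the form $o_P(1)(\hat\mu_X-\mu_X)$. This step uses the $\sqrt n$ rate, which he invokes explicitly in his Section 5.8.3. The following example shows that consistency alone is not enough.

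Let $\psi_1=\psi_2=\tanh$. Let $(X,Y)=Z$ be standard bivariate normal with correlation $\rho\in(0,1)$, and let $b=E\chi(U)$. Condition C holds, because the density is positive and $P(|U-t|>x)>P(|U|>x)$ for $t\neq0$ and $x>0$.

The function $r(m)=\operatorname{Corr}(\tanh(U-m),\tanh V)$ is real analytic, since its moments are Gaussian convolutions of bounded functions. As $\rho\to1$, we have $r(0)\to1$, while $r(1)\to\operatorname{Corr}(\tanh(U-1),\tanh U)<1$. So we can fix $\rho$ such that $r(\cdot)$ is not constant. Then $r(1/j)\ne r(0)=r_S$ for all large $j$.

With $\hat\mu_X=\bar X+1/j$ and $\hat\mu_Y=\bar Y$, Lemmas 1 and 3 give $\hat r_S\xrightarrow{P}r(1/j)$. Choose an increasing sequence $n_j$ such that, for these estimates,
$$P\big(\sqrt n\,|\hat r_S-r_S|\le j\big)\le1/j\qquad\text{for all }n\ge n_j .$$
Now use $\hat\mu_X=\bar X+1/j$ for $n_j\le n<n_{j+1}$. This estimate is consistent, yet $\sqrt n\,|\hat r_S-r_S|\to\infty$ in probability.

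**The axes in Theorem 1.** Let $(X,Y)=Z$ be uniform on $\{\pm(1,1),\pm(1,0)\}$, with $\psi_1(1)=1$ and $\psi_2=\psi_1/2$. Take $\hat h=(0,1/n,0,0)$. The point $(1,0)$ is then assigned to the other score function, and $\hat r_w\to\sqrt{32/51}$, whereas $r_w=\sqrt{1/2}$.

**The model in Theorem 4.** Let $H_0$ be uniform on $[0,1]^2\cup[-1,0]^2$, which is centrally symmetric. Let $\psi_1>\psi_2$ on $(0,1]$. For $f=g$, integrating over the strips along the axes gives
$$Ee_h=(|m_1|+|m_2|)\,\frac{r_w}{4\alpha}\int_0^1(\psi_1^2-\psi_2^2)\,du+o(|h|).$$
Here $r_w>0$. The influence function therefore has an additional term whenever a location functional has nonzero influence at $z$.

## Bibliography

Alqallaf, F. A. (2003). *A new contamination model for robust estimation with large high-dimensional datasets.* PhD thesis, University of British Columbia.

Davies, P. L. (1990). The asymptotics of S-estimators in the linear regression model. *The Annals of Statistics*, **18**: 1651–1675.

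Devlin, S. J., Gnanadesikan, R., and Kettenring, J. R. (1975). Robust estimation and outlier detection with correlation coefficients. *Biometrika*, **62**: 531–545.

Dürre, A. and Vogel, D. (2016). Asymptotics of the two-stage spatial sign correlation. *Journal of Multivariate Analysis*, **144**: 54–67.

Khan, J. A. (2006). *Robust linear model selection for high-dimensional datasets.* PhD thesis, University of British Columbia.

Khan, J. A., Van Aelst, S., and Zamar, R. H. (2007). Robust linear model selection based on least angle regression. *Journal of the American Statistical Association*, **102**: 1289–1299.

Lafit, G., Nogales, F. J., Ruiz, M., and Zamar, R. H. (2022). Robust graphical lasso based on multivariate Winsorization. arXiv:2201.03659.

Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. *Handbook of Econometrics*, Volume IV, Chapter 36. Elsevier.

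Randles, R. H. (1982). On the asymptotic normality of statistics with estimated parameters. *The Annals of Statistics*, **10**: 462–474.

Raymaekers, J. and Rousseeuw, P. J. (2021). Fast robust correlation for high-dimensional data. *Technometrics*, **63**: 184–198.

Rousseeuw, P. J. and Yohai, V. J. (1984). Robust regression by means of S-estimators. *Robust and Nonlinear Time Series Analysis*, Lecture Notes in Statistics **26**: 256–272. Springer.

Salibián-Barrera, M. and Zamar, R. H. (2004). Uniform asymptotics for robust location estimates when the scale is unknown. *The Annals of Statistics*, **32**: 1434–1447.

van der Vaart, A. W. and Wellner, J. A. (2007). Empirical processes indexed by estimated functions. *IMS Lecture Notes–Monograph Series*, **55**: 234–252.
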